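# Causal Imitation Learning with Unknown Backdoors

Claude

*Autonomous unpublished manuscript*

## Abstract

An apprentice often copies a master without knowing which circumstances matter. In causal imitation learning, the expert's reward can be matched exactly when some subset of the covariates is $\pi$-backdoor admissible, but finding that subset requires a causal diagram. This paper determines what is lost without the diagram. First, we classify all diagrams by the worst-case loss of behavior cloning. Only three values occur, and for two actions and rewards in $[0,1]$ they are $0$, $1/4$ and $1/2$. We then consider a learner who knows only that an admissible subset exists. Cloning is not optimal for this learner. Ignoring all covariates one third of the time lowers the worst-case loss from $1/4$ to $1/6$, and no method does better. Finally, we show that the same policy is minimax optimal for any number of actions under a scale-free loss, and we give sharp asymptotics for bounded rewards.

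## 1 Introduction

Learning from demonstrations lets an agent act well without being told its objective. The simplest method, *behavior cloning*, reproduces the distribution of the expert's action given all available covariates. Zhang, Kumor and Bareinboim [17] showed that this can fail under unobserved confounding. They proved that a latent reward is imitable if and only if some subset of the covariates satisfies their $\pi$-backdoor criterion, in which case one should clone on that subset.

This theory has been extended to sequential decisions [11], inverse reinforcement learning [15], context-specific independence [10] and larger control problems [16]. Each extension takes the causal diagram as input. Without a diagram, one can query the expert or the environment [4], or mask suspect inputs during training as a heuristic [1]. These works do not say what demonstrations alone can guarantee.

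For concreteness, consider the binary highway model of [17, Appendix D]. A driver's action $X$ follows a tail light $L$. The braking $W$ of a neighboring car responds to $L$ and to the weather $U$. The light and the weather are independent and unobserved:
$$X\gets L,\qquad W\gets L\wedge U,\qquad Y\gets X\oplus U .$$
The policy $P(x)$ matches the expert's reward $Y$, while the clone $P(x|w)$ does not. An adversarial search in [17] produced the parameters $P(L=1)=P(U=1)=(\sqrt5-1)/2$, at which the clone loses about $0.18$. Could it lose more in another model, or in a larger diagram? Could a learner protect itself without knowing that $W$ is the covariate to discard?

We answer both questions. (1) We prove a trichotomy for the worst-case loss of cloning in every causal diagram, and show that the golden-ratio model is exactly extremal for one superfluous binary covariate. (2) We compute the worst-case scale-free loss of any policy at any observational distribution, and derive a minimax policy that needs no diagram. (3) We give matching upper and lower bounds for bounded rewards and for learners with partial knowledge. Table 1 summarizes the results. All proofs are in Appendix A.

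| | Relative gap, any $k$ | $Y\in[0,1]$, $k=2$ | $Y\in[0,1]$, $k\to\infty$ |
|---|---|---|---|
| Not imitable | $1$ | $1/2$ | $1-k^{-1}$ |
| Imitable, behavior cloning | $1/2$ | $1/4$ | $1-2k^{-1/2}$ |
| Imitable, best learner without the diagram | $1/3$ | $1/6$ | $1-3(4k)^{-1/3}$ |
| Imitable, diagram known [17] | $0$ | $0$ | $0$ |

*Table 1: Worst-case loss with $k$ actions. The last column omits lower-order terms.*

The closest quantitative work concerns collider bias in effect estimation. Its size has been computed for particular binary and linear models [5, 8, 12], and its importance is debated [14]. Ghosh and Rothenhäusler [7] also assume that an unknown one of several adjustment sets is valid, but they observe the outcome and change the target population. Here the reward is latent, the population is fixed, and the models are nonparametric.

### 1.1 Preliminaries

We use the partially observable structural causal models of [17]; see [13] for background. Endogenous variables have finite domains. The action $X$ takes values in $\{1,\dots,k\}$ with $k\ge2$, and the other domains are unrestricted. A model compatible with a diagram $\mathcal G$ may ignore some of its edges. The reward $Y$ is a latent, real-valued descendant of $X$. A model is *bounded* if $Y$ takes values in $[0,1]$.

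Policies in the space $\Pi$ read a set $Z$ of observed non-descendants of $X$. A set $A\subseteq Z$ is *admissible* if it d-separates $X$ and $Y$ in $\mathcal G_{\underline X}$, the diagram without the arrows leaving $X$. Following [17, Thm. 2], we call a model *imitable* if its diagram has an admissible set.

Let $\xi\in\mathbb R^k$ be the indicator vector of the expert's action. We view a policy $\pi$ as a probability vector depending on $Z$, and write $p_A=\mathbb E[\xi|A]$ and $\mu=\mathbb E[\xi]$. The behavior clone is $p_Z$. For random vectors, $(F,F')=\mathbb E\langle F,F'\rangle$ and $\|F\|^2=(F,F)$. Finally, $R_x$ is the value that $Y$ would take under $\mathrm{do}(x)$, and $R=(R_1,\dots,R_k)$.

## 2 Behavior Cloning in Structural Causal Models

We begin by measuring how far a policy falls short of the expert.

**Definition 1 (Imitation Gap).** The gap of a policy $\pi$ in a model is
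$$\Delta(\pi)=\mathbb E[Y]-\mathbb E[Y|\mathrm{do}(\pi)]=(\xi-\pi,R).$$

The gap depends only on the law of $(X,Z,R)$. The next lemma says which laws are possible. Its first half is the usual counterfactual reading of the backdoor criterion.

**Lemma 1.** *If $A\subseteq Z$ is admissible, then $R\perp X\mid A$. Conversely, every finitely supported law of $(X,Z,R)$ with $R\perp X\mid A$ is induced by a model in which $A$ is admissible and only $X$ and $Z$ are observed.*

Replacing $R_x$ by the indicator of an event about $R_x$ preserves this independence. Our worst-case constants for bounded models therefore also bound the total variation distance between $P(y)$ and $P(y|\mathrm{do}(\pi))$, for any reward.

The highway model has the *M-diagram* $X\leftrightarrow W\leftrightarrow Y$, $X\to Y$, in which $R\perp X$. It serves as the reference for all other diagrams.

**Definition 2 (Collider Constant).** Let $c_k$ be the supremum of $(\xi-p_W,R)$ over finitely supported triples $(X,W,R)$ with $R\in[0,1]^k$ and $R\perp X$.

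**Theorem 1 (Cloning Trichotomy).** *Given a diagram $\mathcal G$ and a policy space $\Pi$, the supremum of $\Delta(p_Z)$ over bounded models compatible with $\mathcal G$ equals*

1. *$0$, if $Z$ is admissible;*
2. *$c_k$, if $Z$ is not admissible but one of its subsets is;*
3. *$1-1/k$, if no subset of $Z$ is admissible.*

*In the last case, there is a single model in which every policy has gap $1-1/k$.*

In words, the number and length of the paths opened by cloning have no bearing on the worst case. One might expect a long chain of colliders to be less dangerous than a single one. However, with sufficiently large domains, the chain can simulate any single collider exactly.

### 2.1 The Size of the Cloning Gap

**Theorem 2 (Collider Constant).** *We have $c_2=1/4$ and $c_3=1/3$. For every $k$,*
$$1-\frac2{\sqrt k}\le c_k\le\Big(1+\frac1{\sqrt{k-1}}\Big)^{-2},$$
*so $c_k=1-2k^{-1/2}+O(1/k)$. Moreover, every bounded imitable model satisfies $\Delta(p_Z)\le\frac12\sqrt{(k-1)(1-\mathbb E[Y])}$.*

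To see the value $1/4$, take fair bits $L,U$ in the highway model and set $W\gets L+U$. The expert earns $1/2$ and the clone earns $1/4$. The last assertion shows that cloning a perfect expert is safe whenever imitation is possible at all.

This example improves on the one in [17] by using a ternary covariate. With a binary covariate, no improvement is possible.

**Proposition 1 (One Superfluous Bit).** *Suppose $Z=A\cup\{W\}$, where $A$ is admissible and $W$ is binary. For any number of actions, every bounded model satisfies $\Delta(p_Z)\le5\sqrt5-11$. The golden-ratio highway model attains this value.*

## 3 Imitation Learning without Causal Diagrams

We now withhold the diagram. A *learner* is any map from the observational distribution to a policy. It knows which variables are $X$ and $Z$, and that the model is imitable. We first use a loss that does not depend on the scale of the reward.

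**Definition 3 (Relative Gap).** Let $\bar R$ be the mean of the coordinates of $R$. The *effect vector* $\tau$ has coordinates $\tau_x=\mathbb E[R_x-\bar R\mid X,Z]$. Put $\sigma_Y=\|\tau\|$ and $\sigma_X=\|\xi-\mu\|$. When both are positive, the relative gap of $\pi$ is $\Delta(\pi)/(\sigma_X\sigma_Y)$.

Here $\sigma_X^2=1-\sum_xP(x)^2$ measures how much the expert's action varies, and $\sigma_Y$ measures how much the action matters. Similar normalizations are used for omitted-variable bias [3]. Since $\Delta(\pi)=(\xi-\pi,\tau)$, the clone's relative gap is at most $1$. In the model constructed for Theorem 1(3), every policy has relative gap $1$.

**Theorem 3 (Exact Risk).** *Fix $P(x,z)$, a set $A\subseteq Z$ and a policy $\pi$. Over all models that induce $P(x,z)$ and have a diagram in which $A$ is admissible, the maximum of $\Delta(\pi)/\sigma_Y$ is $D_A(\pi)$, where*
$$D_A(\pi)^2=\big\|\mathbb E[\pi|A]-p_A\big\|^2+\big\|\pi-\mathbb E[\pi|X,A]\big\|^2 .$$

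The first term penalizes a policy that responds incorrectly to $A$. The second penalizes variation that $A$ and the expert's action do not explain. Thus the best policy for a given $P(x,z)$ solves the convex program $\min_\pi\max_{A\subseteq Z}D_A(\pi)$.

### 3.1 Collider Robust Imitation

That program involves every subset of $Z$. A much simpler policy has the same worst-case value.

**Definition 4 (Dropout Clone).** For $\epsilon\in[0,1]$, let
$$\pi_\epsilon(x|z)=(1-\epsilon)P(x|z)+\epsilon P(x).$$

When executed, this policy ignores all of its covariates with probability $\epsilon$. Let $\delta=\|\xi-p_Z\|^2/\sigma_X^2$ be the fraction of the action's variance that $Z$ leaves unexplained. The learner can compute $\delta$ from the demonstrations.

**Theorem 4 (Imitation by Dropout).** *Let $\gamma(\delta)=\sqrt{\delta(1-\delta)/(1+3\delta)}$.*

1. *In every imitable model, the relative gap of $p_Z$ is at most $\sqrt{\delta(1-\delta)}$. This is attained for each $\delta\in(0,1)$.*
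2. *In every imitable model, the relative gap of $\pi_\epsilon$ is at most $\sqrt{\epsilon^2(1-\delta)+(1-2\epsilon)^2\delta}$. This equals $1/3$ for $\epsilon=1/3$, and $\gamma(\delta)$ for $\epsilon=2\delta/(1+3\delta)$.*
3. *For each $\delta\in(0,1)$ and $n\ge1$, there is a distribution $P(x,z)$ with $n+1$ binary covariates and this value of $\delta$ such that every policy has relative gap at least $\gamma(\delta)-n^{-1/2}$ in some imitable model with observational distribution $P(x,z)$.*

Since $\gamma(1/3)=1/3$, the policy $\pi_{1/3}$ is minimax optimal among all learners, for every $k$. The data-dependent choice of $\epsilon$ is minimax at each level of $\delta$ separately. The constant $1/2$ for cloning is an instance of a Buzano-type inequality [2]: an orthogonal projection maps two orthogonal unit vectors to vectors whose inner product is at most $1/2$ in absolute value.

The covariates must be dropped together. Suppose $X$ is the parity of many fair binary covariates, and only that action is rewarded. If each covariate is dropped independently at a fixed positive rate, cloning on those that remain has a relative gap approaching $1$.

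### 3.2 Bounded Rewards

Let $v_k$ be the infimum, over learners, of the worst-case gap over bounded imitable models with $k$ actions.

**Theorem 5 (Value of the Diagram).** *We have $v_2=1/6$ and $v_3=2/9$, both attained by $\pi_{1/3}$. For every $k$, every bounded imitable model satisfies*
$$\Delta(\pi_{1/2})\le\frac1{1+3(4k)^{-1/3}} .$$
*This is asymptotically optimal: $v_k=1-3(4k)^{-1/3}+O(k^{-2/3})$.*

The lower bounds do not rely on special conditional independences in the data. They hold, up to an arbitrarily small error, on open sets of observational distributions (Remark 1 in Appendix A). Causal discovery from the demonstrations therefore cannot avoid them.

### 3.3 Partial Knowledge

A learner may be able to order its covariates, for example by their position in a history window, without knowing where to stop. This knowledge helps very little.

**Theorem 6 (Nested Candidates).** *Suppose the learner is given a chain $\emptyset=A_0\subset A_1\subset\dots\subset A_n=Z$ and is told that one of its members is admissible. The minimax relative gap is $\eta_n$, where*
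$$\eta_n^2=\max_{0\le u\le1}\ n\,u^{2n}\,\frac{1-u}{1+u}.$$
*These values increase from $\eta_1\approx0.3003$ to the limit $1/(2\sqrt e)\approx0.3033$.*

In particular, doubt about a single covariate already costs nine tenths as much as complete ignorance of the diagram.

## 4 Examples

Table 2 evaluates three policies exactly in three imitable environments with binary actions. The first two are the highway models above. In the third, $W$ is a fair traffic light, $X\gets W$, and $Y$ indicates whether $X=W$.

| Environment | $P(x\mid w)$ | $P(x)$ | $\pi_{1/3}$ |
|---|---|---|---|
| Highway, $W\gets L\wedge U$ | $5\sqrt5-11\approx0.18$ | $0$ | $\frac23(5\sqrt5-11)\approx0.12$ |
| Highway, $W\gets L+U$ | $1/4$ | $0$ | $1/6$ |
| Traffic light | $0$ | $1/2$ | $1/6$ |

*Table 2: Imitation gaps.*

The last row shows the cost of the guarantee. A learner who has good reason to believe that $Z$ is admissible should simply clone.

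## 5 Conclusion

We determined how much a causal diagram is worth to an imitator. On the relative scale, the worst-case gap is $1$ if imitation is infeasible. If it is feasible, the gap is $1/2$ for cloning, $1/3$ for the best learner without a diagram, and $0$ with the diagram. The optimal learner mixes two ordinary clones. Our results concern one decision and known observational distributions. For bounded rewards and $k\ge4$, we have determined $c_k$ and $v_k$ only asymptotically.

## Broader Impact

These bounds can help practitioners judge whether a causal model is worth eliciting. They do not certify safety. With many actions, even the best learner without a diagram can lose almost all of the reward.

## Appendix A: Proofs

### Proof of Lemma 1

Replace each proper descendant of $X$ by the vector of its values under the $k$ interventions $\mathrm{do}(x)$. The resulting variables form a structural model with diagram $\mathcal G_{\underline X}$, in which $Y$ has become $R$. Soundness of d-separation gives $R\perp X\mid A$.

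For the converse, use latent nodes $N,L,H,N'$ with independent noises:

- Draw $N\sim P(a)$, and let each member of $A$ copy its coordinate of $N$.
- Draw $L\sim P(x|A)$ and $H\sim P(r|A)$.
- Draw $N'$ from the law of $Z\setminus A$ given $A$, $X=L$ and $R=H$. Let each member of $Z\setminus A$ copy its coordinate of $N'$.
- Set $X\gets L$ and $Y\gets H_X$.

This induces the required law. In $\mathcal G_{\underline X}$, a path from $X$ to $Y$ begins with $X\leftarrow L$. It then meets either a non-collider in $A$ or the node $N'$. The children of $N'$ have no other neighbors, so in the latter case $N'$ is a collider, and it has no descendant in $A$. Hence $A$ is admissible. ∎

### Proof of Theorem 1

We first show that a chain of colliders can simulate one collider. The construction iterates the encrypted-table idea of Feige, Kilian and Naor [6].

**Lemma 2.** *Let $\ell\ge1$, let $S_0,S_\ell$ be independent finite random variables, and let $W=w(S_0,S_\ell)$. There are finite variables $S_1,\dots,S_{\ell-1}$, with $S_0,\dots,S_\ell$ mutually independent, and messages $T_i=f_i(S_{i-1},S_i)$ such that $T=(T_1,\dots,T_\ell)$ determines $W$ and $T\perp(S_0,S_\ell)\mid W$.*

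*Proof.* For $\ell=1$, take $T_1=W$. For $\ell\ge2$, embed the ranges of $S_0$ and $w$ in finite cyclic groups $\Gamma$ and $\Lambda$, and extend $w$ arbitrarily. Let $S_1=(Q,(K_v)_{v\in\Gamma})$ be uniform on $\Gamma\times\Lambda^\Gamma$. Put
$$V=S_0+Q,\qquad T_1=(V,K_V),\qquad F=\big(w(v-Q,S_\ell)+K_v\big)_{v\in\Gamma}.$$
The table $F$ is a function of $(S_1,S_\ell)$. By induction, using fresh randomness, there are messages $T'=(T_2,\dots,T_\ell)$ that determine $F$ and whose law given $(S_0,S_1,S_\ell)$ depends only on $F$. Then $T$ determines $W=F_V-K_V$.

Given $(S_0,S_\ell)$, the variable $V$ is uniform. Given $V$ as well, $K_V$ and the entries $F_v$ with $v\ne V$ are independent and uniform, while $F_V=W+K_V$. So the law of $(T_1,F)$ given $(S_0,S_\ell)$ depends only on $W$. The same then holds for $(T_1,T')$. ∎

*Upper bounds.* Case 1 follows from Lemma 1. In case 2, condition on each value of an admissible set and apply Definition 2 with $W=Z$. In any bounded model,
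$$\Delta(p_Z)\le\mathbb E\big[R_X(1-P(X|Z))\big]\le1-\|p_Z\|^2\le1-1/k .$$

*The shape of an active path.* Expand each bidirected edge into a fork with its own exogenous node. Suppose $Z'\subseteq Z$ is not admissible, and take a path from $X$ to $Y$ in $\mathcal G_{\underline X}$ that is active given $Z'$. Its first edge points into $X$. Its last edge points into $Y$, since otherwise $Y$ would be an ancestor of $X$ or of a member of $Z'$. The path therefore has the form
$$X\Leftarrow S_0\Rightarrow C_1\Leftarrow S_1\Rightarrow\cdots\Rightarrow C_\ell\Leftarrow S_\ell\Rightarrow Y,\qquad \ell\ge0,$$
where double arrows denote directed paths and the $C_i$ are the colliders.

*Routing.* We define models by sending signals along directed paths. A node creates a signal from independent noise or from signals delivered to it. Each node other than $X$ and $Y$ takes as its value the tuple of signals that it creates or relays. The last node of a route reads the signal from its parent and stores it only when we say so. Provided $X$ and $Y$ relay nothing, this defines a model compatible with $\mathcal G$, even if routes overlap.

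In both constructions below, node $S_i$ creates an independent signal, also written $S_i$, and sends it along its two segments. Collider $C_i$ creates a message $T_i$ from $S_{i-1}$ and $S_i$. The value of $X$ is sent to $Y$ along a directed path, which necessarily avoids $Z$.

*Lower bound in case 2.* Take $Z'=Z$. Then $\ell\ge1$, because otherwise the path would be active given every subset of $Z$.

Let $(X,W,R)$ be a triple as in Definition 2. We can write $W=w(X,U)$ with $U\perp X$, where $U$ consists of $R$ and one draw from $P(w|x,R)$ for each $x$ of positive probability. Give $S_0$ the law of $X$, give $S_\ell$ the law of $U$, and apply Lemma 2. Set $X\gets S_0$, and let $Y$ be coordinate $X$ of the reward vector in $S_\ell$.

Send each $T_i$ to a member of $Z$ that descends from or equals $C_i$, and store it there. These routes contain no descendant of $X$. No non-collider of the path lies in $Z$, so $Z$ records exactly $T$. By Lemma 2, $p_Z=p_W$. The model thus has gap $(\xi-p_W,R)$, and the supremum of these values is $c_k$.

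*Lower bound in case 3.* This is a version modulo $k$ of the parity construction in [17]. Let $Z'$ be the set of ancestors of $Y$ in $\mathcal G$ that belong to $Z$. Every node of the path is then an ancestor of $Y$, so its non-colliders lie outside all of $Z$.

Let the $S_i$ be uniform on $\mathbb Z_k$, and put $T_i=S_{i-1}-S_i$. Send $T_i$ along a directed path toward $Y$, stopping at $X$ if the path meets it. Let $I$ index the messages delivered to $X$. Set
$$X\gets S_0-\sum_{i\in I}T_i,\qquad B=S_\ell+\sum_{i\notin I}T_i,\qquad Y\gets\mathbf 1\{X=B\}.$$
Since $\sum_iT_i=S_0-S_\ell$, the expert earns $1$. The covariates $Z$ are functions of $T$, and $B$ is uniform and independent of $T$. Every policy therefore earns $1/k$. Also $R=\xi$, so $\sigma_X^2=\sigma_Y^2=1-1/k$. ∎

### Proof of Theorem 2

*A covariance bound.* Let $I\in\{0,1\}$ and $V\in[0,1]$ be random, and put $\alpha=\mathbb E[IV]$ and $\beta=\mathbb E[(1-I)(1-V)]$. Then
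$$\operatorname{Cov}(I,V)=\alpha\beta-\mathbb E[I(1-V)]\,\mathbb E[(1-I)V]\le\alpha\beta .$$
For every $\theta$,
$$(\alpha+\beta)\big((1-\theta)^2\alpha+\theta^2\beta\big)-\alpha\beta=\big((1-\theta)\alpha-\theta\beta\big)^2\ge0 .$$
As $\alpha+\beta\le1$, it follows that $\operatorname{Cov}(I,V)\le(1-\theta)^2\alpha+\theta^2\beta$.

Now $\Delta(p_Z)=\sum_x\mathbb E\operatorname{Cov}(\xi_x,R_x|Z)$. Let $A$ be admissible, and abbreviate $p=P(x|A)$ and $r=\mathbb E[R_x|A]$. Apply the bound given $Z$, average given $A$, and use Lemma 1. For any $\theta$ depending on $x$ and $A$,
$$\Delta(p_Z)\le\mathbb E\sum_x\big[(1-\theta)^2pr+\theta^2(1-p)(1-r)\big].\tag{1}$$

*Upper bounds.* With $\theta=\sqrt p/(\sqrt p+\sqrt{1-p})$, the summand is $g(p)=(p^{-1/2}+(1-p)^{-1/2})^{-2}$, extended by zero at the endpoints. This is a multiple of a power mean of $(p,1-p)$ with exponent $-1/2$, so it is concave. Thus $c_k\le kg(1/k)=(1+1/\sqrt{k-1})^{-2}$.

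Alternatively, use $\min_\theta[(1-\theta)^2a+\theta^2b]\le\frac12\sqrt{ab}$ for $a,b\ge0$. The summand in (1) can then be made at most $\frac12\sqrt{p(1-r)}\sqrt{1-p}$. Since $\mathbb E\sum_xp(1-r)=1-\mathbb E[Y]$ and $\sum_x(1-p)=k-1$, Cauchy–Schwarz gives the last assertion of the theorem.

For $k\le3$, a vector in $[0,1]^k$ has centered squared norm at most $1-1/k$, as one checks at the vertices. Hence
$$\sigma_X\sigma_Y\le1-1/k\qquad(k\le3).\tag{2}$$
Theorem 4(1), whose proof does not use the present theorem, now gives $c_2\le1/4$ and $c_3\le1/3$.

*Lower bounds.* Fix a set $J$ of $j$ actions and an integer $0\le m<j$. Draw $X$ uniformly from $J$, and independently draw a uniform $m$-element subset $B\subset J$. Put
$$R_x=\mathbf 1\{x\in J\setminus B\},\qquad W=\begin{cases}\{X\}&\text{if }X\in B,\\ B\cup\{X\}&\text{if }X\notin B.\end{cases}\tag{3}$$
Then $R\perp X$, and $X$ is uniform on $W$ given $W$. The expert earns $1-m/j$, and the clone earns $(1-m/j)/(m+1)$.

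Take $j=k$. The choice $m=1$ gives $1/4$ for $k=2$ and $1/3$ for $k=3$. The choice $m=\lfloor\sqrt k\rfloor$ gives a gap of at least $1-m/k-1/(m+1)\ge1-2/\sqrt k$. ∎

### Proof of Proposition 1

Condition on a value of $A$, so that $R\perp X$. Let $w=P(W=1)$. The gap vanishes if $w\in\{0,1\}$. Otherwise $p_W$ is the linear regression of $\xi$ on $W$, so
$$\Delta(p_W)=-\sum_x\frac{\operatorname{Cov}(\xi_x,W)\operatorname{Cov}(R_x,W)}{w(1-w)} .$$

Let $I$ indicate that $X$ lies in $\{x:\operatorname{Cov}(\xi_x,W)>0\}$, and put $a=\operatorname{Cov}(I,W)$. The covariances $\operatorname{Cov}(\xi_x,W)$ sum to zero, so their absolute values sum to $2a$. Put $b=\max_x|\operatorname{Cov}(R_x,W)|$. Randomly rounding a suitable $R_x$ or $1-R_x$ gives a binary $B\perp I$ with $\operatorname{Cov}(B,W)=b$. With $N=I+B$,
$$\Delta(p_W)\le\frac{2ab}{w(1-w)}\le\frac{\operatorname{Cov}(N,W)^2}{2w(1-w)} .$$

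Let $\phi=(\sqrt5-1)/2$. Since $2\phi^5=5\sqrt5-11$, it suffices to show that $\operatorname{Cov}(N,W)\le2\phi^{5/2}\sqrt{w(1-w)}$.

Fix the law of $N$. For given $w$, the left side is largest when $W=1$ on the largest values of $N$. This maximum is piecewise linear in $w$, while the right side is concave. We need only check the breakpoints $W=\mathbf 1\{N=2\}$ and $W=\mathbf 1\{N\ge1\}$. Complementing $I$ and $B$ reduces the second to the first. For the first, write $p=\mathbb E I$, $q=\mathbb E B$ and $t=\sqrt{pq}$. Then
$$\frac{\operatorname{Cov}(N,W)^2}{w(1-w)}=\frac{pq(2-p-q)^2}{1-pq}\le\frac{4t^2(1-t)}{1+t}\le4\phi^5 ,$$
because the last function is maximized where $1-t^2=t$. (The same maximum occurs in Hardy's paradox [9].)

In the highway model the expert earns $2\sqrt5-4$ and the clone earns $7-3\sqrt5$, so equality holds. ∎

### Proof of Theorem 3

Work in the Hilbert space of functions of $(X,Z)$ whose values are vectors with coordinate sum zero. Let $\mathcal K_A$ be the subspace of functions of $(X,A)$ with mean zero given $A$. The projection onto $\mathcal K_A$ is $F\mapsto\mathbb E[F|X,A]-\mathbb E[F|A]$.

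**Lemma 3.** *The effect vectors of the models in Theorem 3 are exactly the elements of $\mathcal K_A^\perp$. Each can be realized with only $X$ and $Z$ observed.*

*Proof.* If $A$ is admissible, Lemma 1 gives $\mathbb E[\tau|X,A]=\mathbb E[\tau|A]$, so $\tau\in\mathcal K_A^\perp$.

Conversely, suppose this equality holds, and call the common value $\bar\tau(A)$. Given $A=a$, independently draw $X\sim P(x|a)$ and $Z^x\sim P(z|x,a)$ for each $x$ with $P(x|a)>0$. Set
$$Z=Z^X,\qquad R=\bar\tau(a)+\sum_x\big(\tau(x,Z^x)-\bar\tau(a)\big).$$
This induces $P(x,z)$, and $R\perp X\mid A$. Given $(X,Z)$, the terms with $x\ne X$ have mean zero, so $\mathbb E[R|X,Z]=\tau$. Apply Lemma 1. ∎

Since $\Delta(\pi)=(\xi-\pi,\tau)$, the maximum in the theorem is the norm of the projection of $\xi-\pi$ onto $\mathcal K_A^\perp$. That projection is
$$(p_A-\mathbb E[\pi|A])-(\pi-\mathbb E[\pi|X,A]),$$
and its two terms are orthogonal. ∎

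As $\xi-p_A\in\mathcal K_A$, the same argument shows that whenever $A$ is admissible,
$$|\Delta(\pi)|\le\sigma_Y\,\|\xi-\pi-\lambda(\xi-p_A)\|\qquad\text{for every }\lambda\in\mathbb R.\tag{4}$$

### Proof of Theorem 4

*Upper bounds.* Let $A$ be admissible. The vectors $F_1=p_A-\mu$, $F_2=p_Z-p_A$ and $F_3=\xi-p_Z$ are orthogonal, with
$$\|F_1\|^2+\|F_2\|^2=(1-\delta)\sigma_X^2,\qquad\|F_3\|^2=\delta\sigma_X^2 .$$
Furthermore,
$$\xi-\pi_\epsilon-\lambda(\xi-p_A)=\epsilon F_1+(\epsilon-\lambda)F_2+(1-\lambda)F_3 .$$
Taking $\lambda=2\epsilon$ in (4) proves part 2. For $\epsilon=0$ and $\lambda=\delta$, the squared norm is at most $[\delta^2(1-\delta)+(1-\delta)^2\delta]\sigma_X^2=\delta(1-\delta)\sigma_X^2$. This is the bound in part 1.

*Lower bounds.* Let the expert choose uniformly between actions 1 and 2, coded by a sign $s$. Then $\xi-\mu=sd$, where $d=(\frac12,-\frac12,0,\dots,0)$ and $|d|=\sigma_X$. Let $W$ be a uniform sign with $\mathbb E[sW]=b=\sqrt{1-\delta}$.

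For $Z=\{W\}$, Theorem 3 gives $D_\emptyset(p_Z)^2=\sigma_X^2\,\mathbb E(bW-b^2s)^2=\delta(1-\delta)\sigma_X^2$. This completes part 1.

For part 3, let $Z=\{W,A_1,\dots,A_n\}$. Given $W$, the signs $s,A_1,\dots,A_n$ are independent, and $\mathbb E[A_i|W]=W/\sqrt2$. Then $\mathbb E[s|Z]=bW$, so the unexplained fraction is $\delta$. The variables $N_i=\sqrt2A_i-W$ are orthonormal and have mean zero given $W$. With $\epsilon=2\delta/(1+3\delta)$, define
$$g_i=\epsilon bN_i+(1-2\epsilon)(s-bW).$$

We have $\operatorname{Cov}(W,s|A_i)=b/2$ and $\operatorname{Cov}(s-bW,s|A_i)=\delta$. Therefore
$$\operatorname{Cov}(g_i,s|A_i)=-\epsilon(1-\delta)/2+(1-2\epsilon)\delta=0 .$$
Since $s$ is binary, $\mathbb E[g_i|s,A_i]=\mathbb E[g_i|A_i]$. Lemma 3 supplies a model $M_i$ with admissible set $\{A_i\}$ and effect vector $g_id$.

Write $\gamma=\gamma(\delta)$. Direct calculation gives $\mathbb E g_i^2=\epsilon^2b^2+(1-2\epsilon)^2\delta=\gamma^2$ and $\mathbb E[sg_i]=(1-2\epsilon)\delta=\gamma^2$. For any policy, put $h=\pi(1|Z)-\pi(2|Z)\in[-1,1]$. Its relative gap in $M_i$ is
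$$\frac{\mathbb E[(s-h)g_i]}{\gamma}=\gamma-\frac{\epsilon b}{\gamma}\,\mathbb E[hN_i].$$
Here $\epsilon b\le\gamma$. By Bessel's inequality, some $i$ has $|\mathbb E[hN_i]|\le n^{-1/2}$. ∎

### Proof of Theorem 5

*Upper bounds.* Theorem 4(2) and (2) give the bounds $1/6$ and $2/9$ for $\pi_{1/3}$.

For $\pi_{1/2}$, use the notation of (1). The policy $\mu$ has gap $\mathbb E\sum_x(p-\mu_x)r$. Averaging this with (1) gives summands that are affine in $r\in[0,1]$. Each is therefore at most
$$\max\Big\{\frac{\theta^2}2,\ \ p\Big(1-\theta\big(1-\tfrac\theta2\big)\Big)-\frac{\mu_x}2\Big\}.\tag{5}$$
Put $c=3(\mu_x/4)^{1/3}$ and $\kappa=c/(1+c)$, and choose $\theta=\min\{1,\sqrt{2p(1-\kappa)}\}$. We claim that (5) is at most $p(1-\kappa)$.

This is immediate for the first entry. It is immediate for the second if $p=0$ or $\theta(1-\theta/2)\ge\kappa$. The latter covers $\theta=1$, which forces $\kappa\le1/2$. In the remaining case, $\theta^2=2p(1-\kappa)$ and $\theta/2<\kappa$. By the AM–GM inequality,
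$$\theta\big(1-\tfrac\theta2\big)+\frac{\mu_x}{2p}\ge(1-\kappa)\Big(\theta+\frac{\mu_x}{\theta^2}\Big)\ge(1-\kappa)c=\kappa ,$$
which proves the claim.

Hence $\Delta(\pi_{1/2})\le\sum_xf(\mu_x)$, where $f(t)=t/(1+3(t/4)^{1/3})$. The function $f$ is concave, being the concave increasing function $ab/(a+b)$ evaluated at $a=t$ and $b=4^{1/3}t^{2/3}/3$. So the sum is at most $kf(1/k)$, as required.

*Lower bounds.* We hide the admissible covariate among indistinguishable copies.

**Lemma 4.** *Let $(J,W,X,R)$ be finitely supported, with $R\in[0,1]^k$, $R\perp X\mid J$ and $X\perp J\mid W$. Then*
$$v_k\ge\mathbb E[R_X]-\mathbb E\max_x\mathbb E[R_x|W].$$

*Proof.* Let $Z=\{W,J_1,\dots,J_n\}$. In model $M_i$, draw $(J_i,W,X,R)$ from the given law, and then draw the other copies independently from the law of $J$ given $W$. By Lemma 1 we may take $\{J_i\}$ to be admissible. Since $X\perp J\mid W$, all these models have the observational distribution $P(w)P(x|w)\prod_lP(j_l|w)$. A learner must use the same policy $\pi$ in each.

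In $M_i$ we have $\mathbb E[R|Z]=\mathbb E[R|W]+N_i$, where $N_i$ is a fixed function of $(J_i,W)$. Under the common observational distribution, the $N_i$ are independent and centered given $W$, and $\|N_i\|^2\le k$. The reward of $\pi$, averaged over $i$, is therefore at most
$$\mathbb E\max_x\mathbb E[R_x|W]+\Big\|\frac1n\sum_iN_i\Big\|\le\mathbb E\max_x\mathbb E[R_x|W]+\sqrt{k/n}.$$
The expert earns $\mathbb E[R_X]$ in every $M_i$. Let $n\to\infty$. ∎

Apply Lemma 4 to construction (3) with a random set $J$, uniform given its size $j$. Given $(J,W)$, the action is uniform on $W$, so $X\perp J\mid W$. For $k\le3$, take $m=0$ when $j=1$ and $m=1$ otherwise.

- **Two actions.** Let $j=1,2$ have probabilities $\frac13,\frac23$. The expert earns $\frac23$, and $\mathbb E[R_x|W]=\frac12$ for all $x$ and $W$. Thus $v_2\ge\frac16$.

- **Three actions.** Let $j=1,2,3$ have probabilities $\frac29,\frac49,\frac39$. The expert earns $\frac23$. The three sizes contribute $\frac29,\frac29,\frac19$ to the event $|W|=1$, on which every action has conditional reward $\frac25$. They contribute $0,\frac29,\frac29$ to the event $|W|=2$, on which every action has conditional reward $\frac12$. Thus $v_3\ge\frac23-\frac49=\frac29$.

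- **Many actions.** Fix $1\le m<j$. Given $W$, an action in $W$ has expected reward at most $1/(m+1)$. An action outside $W$ lies in $J$ with probability $(j-|W|)/(k-|W|)\le j/k$. Take $m=\lceil(k/2)^{1/3}\rceil$ and $j=\lfloor k/m\rfloor$. For large $k$,
$$v_k\ge1-\frac mj-\frac1m=1-3(4k)^{-1/3}+O(k^{-2/3}).$$

This completes the proof. ∎

**Remark 1.** Let $P$ be the observational distribution in Lemma 4, and fix $t\in(0,1)$. Every $P'$ sufficiently close to $P$ satisfies $P'\ge(1-t)P$ entrywise. Keep the law of $M_i$ with weight $1-t$, and on the remaining mass $P'-(1-t)P$ draw $R$ from its original law given $J_i$. The new law induces $P'$ and satisfies $R\perp X\mid J_i$. Every gap changes by at most $2t$. The diagrams in Lemma 1 imply no conditional independences among observed variables, so a generic $P'$ is faithful to all of them on those variables.

### Proof of Theorem 6

*Upper bound.* Write $p_i=p_{A_i}$, $F_i=p_i-p_{i-1}$ and $y_i=\|\xi-p_i\|^2/\sigma_X^2$, so that $1=y_0\ge\dots\ge y_n=\delta$. If $\delta=0$, the clone has gap zero. Otherwise put
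$$\epsilon_i=\frac{\sqrt\delta}{\sqrt{y_{i-1}}+\sqrt{y_i}},\qquad\pi=p_n-\sum_{i=1}^n\epsilon_iF_i .$$
Since $0\le\epsilon_1\le\dots\le\epsilon_n\le\frac12$, this is a convex combination of the $p_i$. Orthogonality of the increments gives
$$\frac{(\xi-\pi,\xi-p_j)}{\sigma_X^2}=\delta+\sum_{i>j}\epsilon_i(y_{i-1}-y_i)=\sqrt{\delta y_j}.\tag{6}$$
Let $\lambda_j=\sqrt{\delta/y_j}$ and $\tau^j=\xi-\pi-\lambda_j(\xi-p_j)$. By (6), $\tau^j$ is orthogonal to $\xi-p_j$. For every $j$, concavity of $\tanh$ on $[0,\infty)$ gives
$$\frac{\|\tau^j\|^2}{\sigma_X^2}=\sum_i\epsilon_i^2(y_{i-1}-y_i)=\delta\sum_i\tanh\Big(\frac14\ln\frac{y_{i-1}}{y_i}\Big)\le\delta n\tanh\frac{\ln(1/\delta)}{4n}.\tag{7}$$
With $u=\delta^{1/(2n)}$, the right side is $nu^{2n}(1-u)/(1+u)$. By (4), the relative gap of $\pi$ is at most $\eta_n$.

The right side of (7) increases with $n$ to $\frac14\delta\ln(1/\delta)$, whose maximum is $1/(4e)$. This gives the stated limit.

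*Lower bound.* Let $u$ attain the maximum defining $\eta_n$. Then $n(1-u^2)=u$, so $u\ge1-1/n$. Code two actions by a sign $s$, as in the proof of Theorem 4. Let $W_1,\dots,W_n,s$ be a Markov chain of uniform signs with $\mathbb E[sW_i]=\sqrt{1-u^{2i}}$. Such a chain exists because these correlations increase with $i$. Put $A_i=\{W_1,\dots,W_i\}$. Then $y_i=u^{2i}$, and equality holds in (7).

In this chain, each increment has constant conditional variance given the preceding signs. Thus (6) also holds conditionally on $A_j$. As $s$ is binary and $\tau^j$ is a scalar multiple of $d$, it follows that $\tau^j\in\mathcal K_{A_j}^\perp$. Lemma 3 gives a model $M_j$ with admissible set $A_j$ and effect vector $\tau^j$. These models share the value $\sigma_Y=\eta_n\sigma_X$, and $\pi$ has relative gap $\eta_n$ in each.

Define weights
$$\omega_0=\frac1{1+u},\qquad\omega_j=\frac{1-u}{1+u}\quad(0<j<n),\qquad\omega_n=1-\sum_{j<n}\omega_j .$$
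The last weight is nonnegative because $u\ge1-1/n$. Since $\lambda_j=u^{n-j}$, we have $\sum_{j<i}\omega_j\lambda_j=u^{n-i+1}/(1+u)=\epsilon_i$. Therefore
$$\sum_j\omega_j\,\mathbb E[\tau^j|Z]=\sum_i\Big(\epsilon_i-\sum_{j<i}\omega_j\lambda_j\Big)F_i=0 .$$
The weighted average of the gaps in the models $M_j$ is thus the same for every policy as it is for $\pi$. Every policy has relative gap at least $\eta_n$ in some $M_j$. ∎
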